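# Sharp Identification Thresholds for Mediation Analysis with Parallel Mediators Missing Not at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study natural direct and indirect effects when each of several parallel mediators can be missing for reasons that involve its own value, the treatment and the outcome. Available results require either binary variables with a logistic response model, or a completeness condition that forces two mediators to have equally many categories. We show that neither is needed, because the independence of parallel mediators supplies additional linear equations for the odds of nonresponse. For any number of categorical mediators and five missingness mechanisms, we find the exact threshold on the numbers of categories. Up to the threshold, almost every law is nonparametrically identifiable. Beyond it, the natural direct and indirect effects are unidentifiable at almost every law. With two mediators, one of which has $J$ categories, the other may have as many as $J^2-J+1$, whereas completeness allows $J$. If the response indicators are associated, it may even be continuous.

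## 1. Introduction

When a treatment acts through several intermediate variables, investigators want to know how much of its effect each one carries. Natural direct and indirect effects formalize this question (Pearl, 2001; Imai et al., 2010), and Taguri et al. (2018) treated mediators that have no causal order. The identifying formulas involve the joint distribution of the mediators and the outcome. That distribution is hard to recover when the mediators are missing not at random (MNAR).

A standard remedy is a shadow variable, which is associated with the incomplete variable but excluded from its response mechanism (Ma et al., 2003; D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). Identification then rests on completeness, which is a rank condition for categorical data. Zuo et al. (2025) and Nguyen et al. (2026) developed this approach for a mediator and an outcome, and Wang et al. (2026) for sequential outcomes.

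Two papers are closest to ours. Jin et al. (2026) introduced four mechanisms for two parallel mediators. For the first two, their rank conditions require the outcome to have at least as many categories as each mediator. For the third, they take the mediators to be binary. The fourth lets missingness depend on the mediator, the treatment and the outcome together. For it, their Theorem 5 assumes binary variables, logistic response models, and uniqueness of the common positive root of certain quadratics.

Li et al. (2023) studied a self-censoring model that contains this fourth mechanism; Baker et al. (1992) had considered a version for two-way tables. Theorem 2 of Li et al. gives nonparametric identification when the other incomplete variables form a complete shadow variable for each one. Let the largest mediator have $I$ categories, the remaining mediators $J$ joint categories, and the outcome $K$ categories. Their condition requires $I\le J$. It thus already removes the logistic assumption for two binary mediators. It fails, however, in the kidney study of Jin et al. as soon as blood pressure is recorded in three grades and inflammation in two.

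We go past completeness by using a restriction that the causal assumptions already impose: parallel mediators are independent given treatment and covariates. Under the fourth mechanism, we prove that the effects are identifiable at almost every law if
$$
I\cdot\max(1,\,K-J+1)\le J(K-1)+1,
$$
and at almost no law otherwise. We obtain the corresponding exact thresholds for the other three mechanisms and for the full self-censoring model. We also give a necessary and sufficient rank criterion that can be evaluated from the observed-data distribution. The rank computation borrows a matroid argument from rigidity theory (White and Whiteley, 1987; Whiteley, 1988).

Sections 2 and 3 set out the causal assumptions and the mechanisms. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The Supplementary Materials contain the proofs.

## 2. Notation and assumptions

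Let $T$ be a binary treatment, $X$ the covariates, $M=(M_1,\dots,M_d)$ the mediators with $d\ge2$, and $Y$ the outcome. Let $R_l=1$ if $M_l$ is recorded and $R_l=0$ if not. We observe $X$, $T$, $Y$, $R=(R_1,\dots,R_d)$ and the recorded mediators. A subscript $-l$ deletes coordinate $l$.

Except in Section 4.4 and Example 2, all supports are finite. The mediator $M_l$ has $I_l\ge2$ categories, and the mediators are ordered so that $I_1$ is largest. Put
$$
I=I_1,\qquad J=I_2\cdots I_d .
$$
We write $m=(i,j)$, where $i$ indexes the values of $M_1$ and $j$ those of $M_{-1}$. The outcome takes distinct real values $y_1,\dots,y_K$, with $K\ge2$.

The potential variables $M_l(t)$ and $Y(t,m)$ obey consistency and composition. Define
$$
\psi(t;t_1,\dots,t_d)=E\big[Y\{t,M_1(t_1),\dots,M_d(t_d)\}\big].
$$
With $e_l$ the $l$th unit vector, the natural direct effect, the natural indirect effect, and the indirect effect through $M_l$ are
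$$
\mathrm{NDE}=\psi(1;\mathbf 0)-\psi(0;\mathbf 0),\quad
\mathrm{NIE}=\psi(1;\mathbf 1)-\psi(1;\mathbf 0),\quad
\mathrm{NIE}_{M_l}=\psi(1;e_l)-\psi(1;\mathbf 0).
$$

The next four assumptions hold for all treatment and mediator values. For $d=2$ they are those of Jin et al. (2026).

**Assumption 1.** $T\perp\!\!\!\perp Y(t,m)\mid X$.

**Assumption 2.** $M(t)\perp\!\!\!\perp Y(t,m)\mid (X,T=t)$.

**Assumption 3.** $T\perp\!\!\!\perp M(t)\mid X$.

**Assumption 4.** $Y(t,m),M_1(t_1),\dots,M_d(t_d)$ are mutually independent given $X$.

We also assume positivity.

**Assumption 5.** Every value of $(X,T,M,Y,R)$ has positive probability.

## 3. Missing data mechanisms

We condition on $X=x$ and suppress $x$. Assumptions 3 and 4 make the mediators independent given $(T,X)$. Hence
$$
P\{M=(i,j),Y=y_k\mid T=t\}=p_t(i)\,q_t(j)\,f_t(k\mid i,j),\tag{3.1}
$$
where $p_t$ is the distribution of $M_1$, and $q_t$ is the product of the distributions of $M_2,\dots,M_d$. With $\mu_t(m)=\sum_k y_kf_t(k\mid m)$, the usual mediation formula is
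$$
\psi(t;t_1,\dots,t_d)=E_X\Big\{\sum_m\mu_t(m)\prod_lP(M_l=m_l\mid T=t_l,X)\Big\}.\tag{3.2}
$$

**Mechanisms 1–4** (Jin et al., 2026). For each $l$,
$$
R_l\perp\!\!\!\perp(R_{-l},M_{-l},T,Y)\mid(M_l,Z),
$$
where $Z$ is $X$, $(T,X)$, $(Y,X)$ and $(T,Y,X)$, respectively.

**Mechanism 5** (Li et al., 2023). For each $l$,
$$
R_l\perp\!\!\!\perp M_{-l}\mid(M_l,R_{-l},T,Y,X).
$$

Mechanism 5 enlarges Mechanism 4 by allowing associated response indicators. For instance, a person who misses one examination may be more likely to miss another.

Call a set $\mathcal T$ of treatment arms that share their response parameters a *block*, and put $L=|\mathcal T|$. Mechanisms 1 and 3 have the single block $\{0,1\}$. The others have the two blocks $\{0\}$ and $\{1\}$. Let
$$
c_t(m,k)=P(R=\mathbf 1,M=m,Y=y_k\mid T=t).
$$
As in Li et al. (2023), the mechanisms are equivalent to the factorization
$$
P(R=r,M=m,Y=y_k\mid T=t)=c_t(m,k)\,\eta_r(k)\prod_lO_l(m_l,k)^{1-r_l},\qquad t\in\mathcal T.\tag{3.3}
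$$
Here $O_l>0$ is the odds that $M_l$ is missing when the other mediators are recorded. The factor $\eta_r>0$ equals one when $r$ has at most one zero, and under Mechanisms 1–4 it equals one for every $r$.

The function $O_l$ belongs to a linear space $\mathcal F_l$. Under Mechanisms 1 and 2, this space consists of the functions of $m_l$ alone. Under Mechanisms 3–5, it consists of all functions of $(m_l,k)$.

## 4. Identifiability under MNAR mechanisms

For a given mechanism, the model consists of all positive laws satisfying (3.1) and (3.3). A quantity is *identifiable at a law* if it takes one value over all laws in the model with the same observed-data distribution.

The free parameters are the distribution of $(X,T)$, the mediator distributions, $f_t$, $O_l$ and $\eta_r$. They range over a product of open simplices and orthants. "Almost every" refers to Lebesgue measure on this product, as in the generic identifiability of Allman et al. (2009). Competing laws need not be generic or close to the true law.

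### 4.1 A linear criterion

Fix $x$ and a block. Summing (3.3) gives the shadow variable equations of Li et al. (2023):
$$
\sum_{m_l}c_t(m,k)O_l(m_l,k)=P(R=\mathbf 1-e_l,\,M_{-l}=m_{-l},\,Y=y_k\mid T=t).\tag{4.1}
$$
We ask that these equations determine the odds for the smaller mediators only.

**Condition C.** For every $x$, every block and every $l\ge2$, the only $g\in\mathcal F_l$ satisfying $\sum_{m_l}c_t(m,k)g(m_l,k)=0$ for all $t\in\mathcal T$, $m_{-l}$ and $k$ is $g=0$.

Define
$$
A(j,k)=\sum_{r:\,r_1=1}\eta_r\prod_{l\ge2}O_l^{1-r_l},\qquad
B(j,k)=\sum_{r:\,r_1=0}\eta_r\prod_{l\ge2}O_l^{1-r_l},\qquad \kappa=A/B.
$$
Under Mechanisms 1–4, $\kappa=1$. Summing (3.3) over $r$ gives $p_tq_tf_t=c_t(A+BO_1)$. Therefore
$$
G_t(i,j,k):=\frac{c_t(i,j,k)B(j,k)}{q_t(j)}=\frac{p_t(i)f_t(k\mid i,j)}{\kappa(j,k)+O_1(i,k)},\tag{4.2}
$$
and
$$
\sum_kG_t(i,j,k)\{\kappa(j,k)+O_1(i,k)\}=p_t(i)\quad\text{for every }j.\tag{4.3}
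$$

Under Condition C, both $G_t$ and $\kappa$ turn out to be identifiable. The independence of the mediators thus becomes the linear system (4.3) in the unknowns $(O_1,p_t)$. Let $\mathcal N$ be the space of $h\in\mathcal F_1$ such that, for all $t\in\mathcal T$,
$$
\sum_iG_t(i,j,k)h(i,k)=0\quad\text{for all }j,k,\tag{4.4}
$$
$$
\sum_kG_t(i,j,k)h(i,k)\ \text{ does not depend on }j,\quad\text{for all }i.\tag{4.5}
$$

**Theorem 1.** *Suppose that Assumptions 1–5, one of Mechanisms 1–5, and Condition C hold.*

1. *The quantities $O_2,\dots,O_d$, $\eta_r$, $q_t$, $G_t$ and $\mathcal N$ are identifiable.*
2. *The laws with the given observed-data distribution are exactly those obtained by replacing $O_1$ in (3.3) with $O_1+h>0$, where $h\in\mathcal N$ is chosen separately for each $x$ and block.*
3. *$P(Y,M\mid T,X)$ is identifiable if and only if $\mathcal N=\{0\}$ for every $x$ and block.*

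Completeness for $M_1$ demands that (4.4) alone force $h=0$. The gain comes from (4.5).

**Remark 1.** When $\mathcal N=\{0\}$, one may insert empirical frequencies and solve the linear systems by least squares, in the order given in Section S2. The resulting effect estimators are smooth functions of the frequencies near the truth. By the delta method they are root-$n$ consistent and asymptotically normal.

### 4.2 The exact threshold under Mechanisms 1–5

Put $N=L\{J(K-1)+1\}$, and define $D$ as follows.

| Mechanism | Besides $(M_l,X)$, $R_l$ may depend on | $L$ | $D$ |
|---|---|---|---|
| 1 | nothing | 2 | $1$ |
| 2 | $T$ | 1 | $1$ |
| 3 | $Y$ | 2 | $\max(1,K-2J+2)$ |
| 4 | $T,Y$ | 1 | $\max(1,K-J+1)$ |
| 5 | $T,Y,R_{-l}$ | 1 | $\max(0,K-J+1)$ |

The next theorem is our main result. Write $a_+=\max(a,0)$.

**Theorem 2.** *Suppose that Assumptions 1–5 and one of Mechanisms 1–5 hold. At almost every law, Condition C holds and*
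$$
\dim\mathcal N=(ID-N)_+
$$
*for every $x$ and block. Moreover:*

1. *If $ID\le N$, then at almost every law $P(Y,M\mid T,X)$ is identifiable, and so are the NDE, the NIE and every $\mathrm{NIE}_{M_l}$.*
2. *If $ID>N$, then at almost every law none of the NDE, the NIE and $\mathrm{NIE}_{M_1}$ is identifiable. For each, the values compatible with the observed-data distribution form an interval of positive length.*

For Mechanisms 1 and 2, part 1 is a short extension of the shadow variable argument. The main content is the threshold for Mechanisms 3–5, together with the converse for the effects themselves.

**Remark 2.** Under Mechanism 5 the threshold is equivalent to
$$
K(I-J)\le(I-1)(J-1).
$$
For $I\ge J$, the left side counts the directions left free by (4.1), and the right side counts the constraints of independence. Under Mechanism 4 this count gives the correct threshold when $K\ge J$. When $K<J$ it would allow every $I$, but the true bound is $I\le J(K-1)+1$. The two answers are compatible because Mechanism 4 is a null subset of Mechanism 5.

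### 4.3 Two binary mediators under Mechanisms 4 and 5

In the setting of Theorem 5 of Jin et al. (2026), the exceptional laws can be described completely.

**Theorem 3.** *Let $d=I=J=2$, and suppose that Assumptions 1–5 and Mechanism 4 or 5 hold. Then $P(Y,M\mid T,X)$ is identifiable if and only if the complete-case odds ratio between $M_1$ and $M_2$ differs from one in every cell of $(T,X,Y)$.*

Sufficiency is a case of Theorem 2 of Li et al. (2023). What we add is that the condition remains necessary when the independence of the mediators is imposed.

**Remark 3.** Under Mechanism 4, this odds ratio is the cross-product ratio of $f_t(k\mid\cdot,\cdot)$. Suppose that $Y$ is binary and that its logit is $\beta_0(t,x)+\beta_1m_1+\beta_2m_2$. Then $\log f_t$ is strictly concave in the linear predictor, so the condition holds exactly when $\beta_1\beta_2\ne0$.

**Remark 4.** If the logistic response models of Jin et al. are imposed, one cell with odds ratio different from one suffices. In that cell (4.1) determines $O_l$, and hence the coefficient of $M_l$. Given that coefficient, (4.1) determines $O_l$ in every other cell. Their root condition is therefore needed only when all eight odds ratios equal one.

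### 4.4 A continuous mediator under Mechanism 5

When $K<J$, Theorem 2 puts no bound on $I$ under Mechanism 5. The reason is that (4.3) can be solved separately at each value of $M_1$.

Now let $M_1$ have a positive Lebesgue density on an open subset of a Euclidean space, with the other variables still categorical. The model consists of the positive densities satisfying (3.1) and (3.3). Sums over $i$ become integrals, and statements about all $i$ are read almost everywhere.

**Theorem 4.** *Suppose that Assumptions 1–4 hold in this setting.*

1. *Under Mechanism 5, suppose that Condition C holds. Suppose also that the $J\times(K+1)$ matrix with rows $(G_t(i,j,1),\dots,G_t(i,j,K),1)$ has rank $K+1$ for all $t,x$ and almost all $i$. Then $P(Y,M\mid T,X)$ and all the effects are identifiable.*
2. *Under Mechanisms 1–4, $P(Y,M\mid T,X)$ is not identifiable at any law.*

Completeness for $M_1$ is impossible here, since its shadow variable takes finitely many values. Instead, the association among the response indicators lets $M_{-1}$ shift the response probability of $M_1$ while remaining independent of $M_1$. This resembles the nonresponse instrument of Sun et al. (2018).

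## 5. Examples

Table 1 evaluates Theorem 2. For comparison, the conditions of Jin et al. require $I\le K$ under Mechanisms 1 and 2, and $I=2$ under Mechanisms 3 and 4. Completeness requires $I\le J$ under Mechanisms 4 and 5.

**Table 1.** Largest $I$ for which the effects are identifiable at almost every law.

| $(J,K)$ | Mech. 1 | Mech. 2 | Mech. 3 | Mech. 4 | Mech. 5 |
|---|---|---|---|---|---|
| (2, 2) | 6 | 3 | 6 | 3 | 3 |
| (2, 3) | 10 | 5 | 10 | 2 | 2 |
| (2, 5) | 18 | 9 | 6 | 2 | 2 |
| (3, 2) | 8 | 4 | 8 | 4 | no bound |
| (3, 3) | 14 | 7 | 14 | 7 | 7 |
| (4, 4) | 26 | 13 | 26 | 13 | 13 |
| (4, 5) | 34 | 17 | 34 | 8 | 8 |

**Example 1.** Take Mechanism 4 with $(I,J,K)=(3,2,2)$, as in the Introduction. In each stratum of $(T,X)$, consider the three points
$$
\big(f_t(1\mid i,1),\,f_t(1\mid i,2)\big),\qquad i=1,2,3.
$$
Suppose that they are not collinear and that none lies on the diagonal.

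Noncollinearity gives both matrices $f_t(k\mid\cdot,\cdot)$ rank two, which is Condition C. Since the points are off the diagonal, (4.5) forces $h(i,k)=u_i\{1+O_1(i,k)\}$ for some numbers $u_i$. Equation (4.4) then makes $u$ an affine dependence among the points, so $u=0$. The effects are therefore identifiable for all values of the response probabilities, although completeness fails.

**Example 2.** Let $M_1$ have any positive density on the real line, let $M_2\in\{1,2,3\}$, and let $Y$ be binary. With $w=\exp(m_1+t)$, take
$$
P(Y=1\mid m_1,M_2=j,t)=\frac{w}{w+j},\qquad O_1=w,\qquad O_2=(1,1,2),\qquad\eta_{00}=2.
$$
Then $(\kappa_1,\kappa_2,\kappa_3)=(2/3,2/3,3/5)$.

For either outcome value, $c_t$ equals $1/\{(w+j)(w+\kappa_j)\}$ up to positive factors depending on $m_1$ alone or on $j$ alone. Only the $j$th of these three functions has a pole at $-j$, so Condition C holds. The points $G_t(m_1,j,\cdot)\in\mathbb R^2$ for $j=1,2$ are distinct and have the same coordinate sum, while the third point has a different sum. The three points are thus not collinear. By Theorem 4, this law is identifiable within the whole nonparametric model.

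## 6. Discussion

The independence of parallel mediators is usually assumed in order to separate their indirect effects. It also carries information about nonresponse, and Theorem 2 measures that information exactly.

The results have limits. Identification beyond completeness relies on the independence assumption and can fail if the mediators share an unmeasured cause. Theorem 2 excludes a null set of laws, near which estimation may be unstable. In particular, the rank condition of Theorem 4 degenerates as the response indicators approach conditional independence. At laws where Condition C fails, we have a complete answer only for two binary mediators under Mechanisms 4 and 5. We have not studied finite-sample performance.

## Supplementary Materials

### S1. The model

By Assumption 4, the conditional mean of $Y\{t,M_1(t_1),\dots,M_d(t_d)\}$ given $X$ is
$$
\sum_mE\{Y(t,m)\mid X\}\prod_lP\{M_l(t_l)=m_l\mid X\}.
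$$
Assumptions 1–3 and consistency turn this into (3.2). Conversely, every law of the form (3.1) is compatible with Assumptions 1–4: given $X$, draw $T$, all $M_l(t)$ and all $Y(t,m)$ independently with the required distributions. The alternative laws constructed below therefore satisfy the causal assumptions.

For (3.3), fix $(t,x,y_k)$ and write, uniquely,
$$
\log\frac{P(R=r\mid m)}{P(R=\mathbf 1\mid m)}=\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}\zeta_S(m)\prod_{l\in S}(1-r_l).
$$
The conditional log odds of $R_l=0$ is $\sum_{S\ni l}\zeta_S(m)\prod_{l'\in S\setminus\{l\}}(1-r_{l'})$. Mechanism 5 therefore holds if and only if, for each $l\in S$, the function $\zeta_S$ depends on $m$ only through $m_l$. For $|S|\ge2$ this makes $\zeta_S$ constant in $m$, which gives (3.3). Mechanisms 1–4 say in addition that these constants vanish, and that $\zeta_{\{l\}}$ depends on $(t,y_k)$ only through $Z$.

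### S2. Proof of Theorem 1

The array $c_t$ is observed, and by Condition C the equations (4.1) determine $O_2,\dots,O_d$. Let $n_t(j,k)$ be the right side of (4.1) for $l=1$, and put $W_r(j,k)=\prod_{l\ge2}O_l^{1-r_l}$. By (3.3),
$$
P(R=r,Y=y_k\mid T=t)=
\begin{cases}
\eta_r(k)\sum_{i,j}c_t(i,j,k)W_r(j,k),&r_1=1,\\
\eta_r(k)\sum_jn_t(j,k)W_r(j,k),&r_1=0.
\end{cases}
$$
This determines $\eta_r$, and hence $A$ and $B$. Next,
$$
P(M_{-1}=j,Y=y_k\mid T=t)=A(j,k)\sum_ic_t(i,j,k)+B(j,k)n_t(j,k).\tag{S.1}
$$
This determines $q_t$, and hence $G_t$ and $\mathcal N$. Part 1 follows.

Another law with the same observed-data distribution can thus differ in (3.3) only by having $O_1+h$ in place of $O_1$. Subtracting the two versions of (4.1) gives (4.4), because $B/q_t$ does not depend on $i$. Subtracting the two versions of (4.3) gives (4.5). Hence $h\in\mathcal N$.

Conversely, let $h\in\mathcal N$ with $O_1+h>0$, and make the replacement in (3.3). Probabilities with $r_1=1$ are unchanged. By (4.4), those with $r_1=0$ are unchanged after summation over $i$. We therefore obtain a positive probability law with the same observed-data distribution, and it obeys the same mechanism. Its distribution of $(M,Y)$ given $T=t$ is
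$$
q_t(j)\{p_t(i)f_t(k\mid i,j)+G_t(i,j,k)h(i,k)\}.\tag{S.2}
$$
Let $\delta_t(i)$ be the common value of the sums in (4.5). The new distribution of $M$ is $\{p_t(i)+\delta_t(i)\}q_t(j)$, so (3.1) holds. This proves part 2. Note that this converse direction did not use Condition C.

Finally, $G_t>0$, so every nonzero $h$ changes (S.2). Every sufficiently small $h$ satisfies $O_1+h>0$. Part 3 follows. ∎

### S3. A rank lemma

We use two standard facts.

*Generic rank.* A matrix whose entries are rational functions, defined on an open parameter set, attains its maximal rank almost everywhere. This holds because a nonzero polynomial vanishes only on a null set.

*Matroid union theorem* (Nash-Williams, 1967; Oxley, 2011, Section 11.3). Consider matroids on a finite set $E$ with rank functions $\rho_1,\dots,\rho_n$. The largest size of a union $E_1\cup\dots\cup E_n$, with $E_\alpha$ independent in the $\alpha$th matroid, is
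$$
\min_{F\subseteq E}\Big\{|E\setminus F|+\sum_\alpha\rho_\alpha(F)\Big\}.
$$

Put $s=L(J-1)$, so that $LJ=s+L$ and $N=LJK-s$. For an array $v=(v_t(j,k))$, let $\Delta(v)$ be the $s\times K$ matrix with entries $v_t(j,k)-v_t(1,k)$, with rows indexed by $t\in\mathcal T$ and $j\ge2$. Let $V$ be the space of arrays $v$ for which $\sum_kv_t(j,k)$ does not depend on $j$. Then $\dim V=N$.

For any real array $G=(G_t(i,j,k))$, write $G(i)$ for its slice at $i$. Let $\mathcal S(G)$ be the space of all $h\in\mathbb R^{I\times K}$ satisfying (4.4) and (4.5).

**Lemma.** *If $K\ge s+1$, then $\dim\mathcal S(G)\ge\{I(K-s)-N\}_+$ for every real array $G$, with equality for almost every $G$.*

*Proof.* Equation (4.5) says that $h(i,\cdot)\in\ker\Delta(G(i))$ for each $i$. This leaves at least $I(K-s)$ dimensions. For such $h$, the left side of (4.4) is an array in $V$, so (4.4) imposes at most $N$ further constraints. This proves the inequality.

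By generic rank, it remains to find one array attaining equality. We use the device of White and Whiteley (1987) and Whiteley (1988), which assigns coordinate vectors to forests.

Regard the pairs $(i,k)$ as the edges of a complete bipartite graph with $I$ row vertices and $K$ column vertices. Attach to each edge the vector $g_{ik}=(G_t(i,j,k))_{t,j}\in\mathbb R^{s+L}$. Let $U$ be the $L$-dimensional subspace of vectors that do not depend on $j$. Equations (4.4) and (4.5) read
$$
\sum_ih(i,k)g_{ik}=0\ \text{ for all }k,\qquad\sum_kh(i,k)g_{ik}\in U\ \text{ for all }i.\tag{S.3}
$$
Choose a basis $u_1,\dots,u_{s+L}$ whose last $L$ vectors span $U$.

Take disjoint edge sets $E_1,\dots,E_{s+L}$, where the first $s$ are forests and each of the last $L$ has at most one edge at any column vertex. Set $g_{ik}=u_\alpha$ on $E_\alpha$, and $g_{ik}=0$ on the uncovered edges.

For $\alpha\le s$, coordinate $\alpha$ of (S.3) says that at every vertex, $h$ sums to zero over the incident edges of $E_\alpha$. Removing leaves one at a time gives $h=0$ on $E_\alpha$. For $\alpha>s$, the first equation in (S.3) gives $h=0$ on $E_\alpha$ directly. Thus $\dim\mathcal S(G)$ equals the number of uncovered edges.

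Apply the union theorem to $s$ copies of the graphic matroid and $L$ copies of the partition matroid at the column vertices. The least possible number of uncovered edges is
$$
\max_F\{|F|-s\rho(F)-L\,b(F)\},\tag{S.4}
$$
where $\rho$ is the graphic rank and $b(F)$ counts the column vertices met by $F$.

The expression in braces is additive over the connected components of $F$. A component with $a\ge1$ row vertices and $b\ge1$ column vertices contributes at most
$$
\phi(a,b)=ab-s(a+b-1)-Lb=(a-s-L)(b-s)-s(s+L-1).
$$
If $a\le s+L$ or $b\le s$, then $(a-s-L)(b-s)\le(s+L-1)(s-1)$, so $\phi(a,b)\le0$. On the remaining region, where $a>s+L$ and $b>s$, the function $\phi$ increases in both arguments and satisfies
$$
\phi(a+a',b+b')-\phi(a,b)-\phi(a',b')=ab'+a'b-s>0.
$$
The components in this region, if there are any, therefore contribute at most $\phi(I,K)$ in total. Since $\phi(I,K)=I(K-s)-N$, the quantity (S.4) is at most $\{I(K-s)-N\}_+$. ∎

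### S4. Proof of Theorem 2: the dimension and part 1

Fix $l\ge2$, $t$ and $k$. View $c_t(\cdot,k)$ as a matrix with $I_l$ rows. It has at least $I\ge I_l$ columns. As $f_t(k\mid\cdot)$ varies, this matrix ranges over an open set, so it has full row rank at almost every law. This gives Condition C.

By (4.2), the equations defining $\mathcal N$ have coefficients that are rational in the parameters. It is enough to show that $\dim\mathcal N\ge(ID-N)_+$ at every law, with equality at one.

Under Mechanisms 1–4, put $H_t(i,j,k)=p_t(i)f_t(k\mid i,j)$. The map $h\mapsto h/(1+O_1)$ is an isomorphism from $\mathcal N$ onto $\mathcal S(H)\cap\mathcal F_1$.

Call an array $H$ *admissible* if every slice $H(i)$ is a positive element of $V$. Multiplying each $H_t$ by a suitable positive constant brings an admissible array to the form $p_tf_t$ without changing $\mathcal S(H)$. We may therefore search among admissible arrays.

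Every $s\times K$ matrix with zero row sums equals $\Delta(v)$ for some positive $v\in V$, since adding a constant to $v$ leaves $\Delta(v)$ unchanged. Hence $\Delta(v)$ has rank $\min(s,K-1)$ for almost every positive $v\in V$.

*Case 1: Mechanisms 1 and 2, and Mechanisms 3 and 4 with $K\le s+1$.* Here $D=1$. The elements of $\mathcal S(H)$ that do not depend on $k$ are exactly the linear relations among $H(1),\dots,H(I)\in V$. They form a space of dimension at least $(I-N)_+$, with equality for almost every admissible $H$. This settles Mechanisms 1 and 2.

Under Mechanisms 3 and 4, choose $H$ so that in addition every $\Delta(H(i))$ has rank $K-1$. Each kernel then consists of the constant vectors, so $\mathcal S(H)$ has no other elements.

*Case 2: Mechanisms 3 and 4 with $K\ge s+1$.* Here $D=K-s$, and the Lemma gives the lower bound. Choose an admissible $H^0$ such that every $\Delta(H^0(i))$ has full row rank $s$. By the Lemma, there are arrays $G$ arbitrarily close to $H^0$ with $\dim\mathcal S(G)=(ID-N)_+$.

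Let $w_i\in\mathbb R^K$ be the orthogonal projection of $\mathbf 1$ onto $\ker\Delta(G(i))$. By full row rank, $w_i$ is continuous in $G$ near $H^0$, and it equals $\mathbf 1$ at $H^0$. For $G$ close enough, the array
$$
H_t(i,j,k)=G_t(i,j,k)\,w_i(k)
$$
is therefore admissible. Multiplication by the $w_i(k)$ maps $\mathcal S(H)$ isomorphically onto $\mathcal S(G)$, so $H$ attains equality.

*Case 3: Mechanism 5 with $K\ge J$.* Here $s=J-1$. The Lemma gives the lower bound, and Case 2 gives equality at a law with $\eta\equiv1$.

*Case 4: Mechanism 5 with $K<J$.* We need one law with $\mathcal N=\{0\}$. Take $\eta_r=2$ if $r_1=r_2=0$, and $\eta_r=1$ otherwise. Then $\kappa=(1+O_2)/(1+2O_2)$, so we can arrange that $\kappa(j_0,1)\ne\kappa(j_1,1)$ for two values $j_0,j_1$. Choose $j_2,\dots,j_K$ so that $j_0,\dots,j_K$ are distinct.

For every $i$, first let $f_t(\cdot\mid i,j)$ be the point mass at $k=1$ for $j=j_0,j_1$, and the point mass at $k$ for $j=j_k$. Equation (4.5) at $j_0$ and $j_1$ gives
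$$
\frac{h(i,1)}{\kappa(j_0,1)+O_1(i,1)}=\frac{h(i,1)}{\kappa(j_1,1)+O_1(i,1)}.
$$
Thus $h(i,1)=0$, and the common value in (4.5) is zero. The equation at $j_k$ then gives $h(i,k)=0$. Full column rank persists when $f_t$ is moved slightly to make it positive.

This proves the dimension formula. Part 1 follows from Theorem 1 and (3.2). ∎

### S5. Proof of Theorem 2: part 2

Let $ID>N$. Under Condition C, the means $\psi(0;\mathbf 0)$, $\psi(1;\mathbf 1)$ and
$$
\psi(1;e_1)=E_X\Big\{\sum_jq_0(j)\,E(Y\mid M_{-1}=j,T=1,X)\Big\}
$$
are identifiable by (S.1). It therefore suffices to treat $\psi(1;\mathbf 0)$.

By Theorem 1, its compatible values are a continuous image of a convex set, and so form an interval. We must show that this interval is not a point. Fix one $x$ and put
$$
\theta=\sum_{i,j}p_0(i)q_0(j)\mu_1(i,j).
$$

For a block $\mathcal T$, an element $h\in\mathcal N$ and $t\in\mathcal T$, define
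$$
\delta_t(i)=\sum_kG_t(i,j,k)h(i,k),\qquad\lambda_t(i,j)=\sum_ky_kG_t(i,j,k)h(i,k).
$$
Set both to zero for $t\notin\mathcal T$. By (S.2), the derivative of $\theta$ along $O_1+\epsilon h$ at $\epsilon=0$ is
$$
\dot\theta(h)=\sum_{i,j}q_0(j)\left[\Big\{\delta_0(i)-\frac{p_0(i)}{p_1(i)}\delta_1(i)\Big\}\mu_1(i,j)+\frac{p_0(i)}{p_1(i)}\lambda_1(i,j)\right].\tag{S.5}
$$

Call a parameter value *regular* for the block if $\dim\mathcal N=ID-N$. Append the linear form (S.5) to the equations defining $\mathcal N$. If this raises the maximal rank for some block, then $\dot\theta$ is nonzero on $\mathcal N$ at almost every law, and we are done. Otherwise,

$(\ast)$ for each block, $\dot\theta$ vanishes on $\mathcal N$ at every regular parameter value.

We show that $(\ast)$ forces $\mathcal N=\{0\}$ at a regular value, contradicting $ID>N$.

We use one observation twice. Suppose that $\mathcal F_1$ contains all functions of $(i,k)$, and that $\lambda_t(i,j)$ is free of $j$ for all $h\in\mathcal N$ and $t\in\mathcal T$. Then $y_kh(i,k)$ satisfies both (4.4) and (4.5), so $\mathcal N$ is closed under multiplication by polynomials in $y_k$. Since the $y_k$ are distinct, interpolation gives
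$$
h(i,k)\,1(k=k_0)\in\mathcal N\quad\text{for all }h\in\mathcal N\text{ and all }k_0.\tag{S.6}
$$

*Mechanisms 2, 4 and 5.* The parameters of the two arms vary independently. For the block $\{0\}$, statement $(\ast)$ gives
$$
\sum_{i,j}\delta_0(i)q_0(j)\mu_1(i,j)=0
$$
as $\mu_1$ ranges over an open set. Hence $\delta_0=0$ on $\mathcal N$ at every regular value.

In each arm, $\mathcal N$ and $\delta_t$ are the same functions of that arm's parameters. Thus, for the block $\{1\}$, we also have $\delta_1=0$ on $\mathcal N$ at every regular value. Under Mechanism 2 this already gives $h=0$, because $\delta_1(i)=h(i)p_1(i)/\{1+O_1(i)\}$.

Under Mechanisms 4 and 5, statement $(\ast)$ for the block $\{1\}$ now reads
$$
\sum_{i,j}p_0(i)q_0(j)\lambda_1(i,j)/p_1(i)=0.
$$
The positive product distributions $p_0q_0$ span $\mathbb R^{IJ}$, so $\lambda_1=0$. Hence (S.6) holds. Applying $\delta_1=0$ to the element in (S.6) gives $G_1(i,j,k_0)h(i,k_0)=0$, so $h=0$.

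*Mechanisms 1 and 3.* Choose a regular value with the following properties, each of which holds almost everywhere:

- The ratios $p_1(i)/p_0(i)$ are distinct.
- $\mu_1(i,1)\ne\mu_0(i,1)$ for every $i$.
- $\mu_1(i,j)$ and $f_1(k\mid i,j)$ are nonconstant in $j$ for every $i$ and $k$.

Fix $j'$ and $z\ge0$. Keeping all other parameters fixed, replace $H_1=p_1f_1$ with
$$
\frac{H_1(i,j,k)+zH_0(i,j',k)}{1+z}.
$$
This again has the form $p_1f_1$. Given (4.4) and (4.5) for $t=0$, the old and new equations for $t=1$ are equivalent. So $\mathcal N$ is unchanged, and the new value is regular.

The space $\mathcal N$ does not depend on $q_0$ either, and the possible $q_0$ span $\mathbb R^J$. By $(\ast)$, the coefficient of each $q_0(j)$ in (S.5) must vanish at the new value. With $\omega(i)=\delta_0(i)p_1(i)-p_0(i)\delta_1(i)$, this says
$$
\sum_i\left[\frac{\omega(i)\{p_1(i)\mu_1(i,j)+zp_0(i)\mu_0(i,j')\}}{\{p_1(i)+zp_0(i)\}^2}+\frac{p_0(i)\{\lambda_1(i,j)+z\lambda_0(i,j')\}}{p_1(i)+zp_0(i)}\right]=0.
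$$
The equality holds for all $z\ge0$, and is therefore an identity of rational functions. The possible poles $z_i=-p_1(i)/p_0(i)$ are distinct.

The coefficient of the double pole at $z_i$ is a nonzero multiple of $\omega(i)\{\mu_1(i,j)-\mu_0(i,j')\}$. Taking $j=j'=1$ gives $\omega(i)=0$ for every $i$. The residues of the remaining simple poles then give
$$
\lambda_1(i,j)/p_1(i)=\lambda_0(i,j')/p_0(i)\quad\text{for all }i,j,j'.
$$
Thus $\lambda_0$ and $\lambda_1$ are free of $j$, for every $h\in\mathcal N$.

Under Mechanism 1, $\lambda_1(i,j)=h(i)p_1(i)\mu_1(i,j)/\{1+O_1(i)\}$, so $h=0$. Under Mechanism 3, (S.6) and (4.5) show that $f_1(k_0\mid i,j)h(i,k_0)$ is free of $j$, so again $h=0$. This is the required contradiction. ∎

### S6. Proof of Theorem 3

If all the odds ratios differ from one, every matrix $c_t(\cdot,\cdot,k)$ is nonsingular. Then Condition C holds and (4.4) forces $h=0$, so Theorem 1 applies.

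Otherwise, $c_t(\cdot,\cdot,k)=uv^{\mathsf T}$ in some cell, for positive vectors $u$ and $v$. Let $\xi=(1,-1)^{\mathsf T}$. In that cell only, add $a\xi_i/u_i$ to $O_1(i,k)$ and $b\xi_j/v_j$ to $O_2(j,k)$. For small $a$ and $b$ the odds stay positive. The sums $\sum_iu_iO_1(i,k)$ and $\sum_jv_jO_2(j,k)$ are unchanged, so by (3.3) the observed-data distribution is unchanged.

The table $P(M_1,M_2\mid T=t)$ changes by
$$
a\,\xi\tilde v^{\mathsf T}+b\,\tilde u\xi^{\mathsf T}+ab\,\eta_{00}\,\xi\xi^{\mathsf T},
$$
where $\tilde u_i=u_i\{1+\eta_{00}O_1(i,k)\}>0$ and $\tilde v_j=v_j\{1+\eta_{00}O_2(j,k)\}>0$.

A determinant is affine along a rank-one update, so the new determinant is affine in each of $a$ and $b$. It vanishes at the origin, and hence has the form $\alpha a+\beta b+\gamma ab$. This polynomial has nonzero roots arbitrarily near the origin: take $b=0$ if $\alpha=0$, and $a=-\beta b/(\alpha+\gamma b)$ otherwise.

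At such a root the mediators are independent, so the new law lies in the model. The two mediator distributions change by $a(\sum_j\tilde v_j)\xi$ and $b(\sum_i\tilde u_i)\xi$, which are not both zero. ∎

### S7. Proof of Theorem 4

The proof of part 1 of Theorem 1 applies with integrals over $i$, and identifies $G_t$ and $\kappa$. For almost every $i$, the rank condition makes the solution $(O_1(i,1),\dots,O_1(i,K),p_t(i))$ of (4.3) unique. Equation (3.3) then determines the law, and (3.2) determines the effects.

For part 2, fix $x$ and a block, and put
$$
\tau(i)=\min_k\frac{O_1(i,k)}{1+O_1(i,k)}>0.
$$
The bounded measurable functions modulo null sets form an infinite-dimensional space. Hence there is a nonzero $\varphi$ with $|\varphi|\le1/2$ satisfying the finitely many equations
$$
\int p_t(i)f_t(k\mid i,j)\tau(i)\varphi(i)\,di=0\qquad\text{for all }t\in\mathcal T,\ j,\ k.
$$
Put $h=(1+O_1)\tau\varphi$. Then $h\in\mathcal F_1$, $|h|\le O_1/2$ and $G_th=p_tf_t\tau\varphi$, so (4.4) and (4.5) hold. The construction in Section S2 gives a law in the model with the same observed-data distribution, in which $M_1$ has the different density $p_t(1+\tau\varphi)$. ∎
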